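\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amssymb}

\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\Id}{\mathsf{Id}}
\newcommand{\B}{\mathsf B}
\newcommand{\Pw}{\mathcal P_{\omega}}
\newcommand{\Exp}{\mathsf{Exp}}
\newcommand{\emp}{\underline{\emptyset}}
\newcommand{\eps}{\varepsilon}
\newcommand{\CIRC}{\textsf{CIRC}}
\newcommand{\rl}[1]{\textsf{[#1]}}
\newcommand{\pair}[1]{\langle #1\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newdefinition{definition}{Definition}
\newdefinition{remark}{Remark}
\newproof{proof}{Proof}

\begin{document}
\begin{frontmatter}

\title{A Short Proof that Bisimilarity of Generalized Regular Expressions is Decidable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bonsangue, Caltais, Goriac, Lucanu, Rutten and Silva used the prover \CIRC{} to decide bisimilarity of closed, guarded, well-typed generalized regular expressions, for every non-deterministic functor with finite alphabets and finite semilattices. We give a short, self-contained proof of their result. The map that sends an expression to its behaviour up to depth $k$ turns sums into joins. On the derivatives of two expressions of total size $n$ it therefore takes at most $2^n$ values, whatever $k$ is, and so bisimilarity is agreement up to depth $2^n$. This proves decidability without axioms, normal forms or a finite automaton. The same maps show that the reduction rules of \CIRC{} are sound. The rules are also terminating and complete when sums are taken modulo associativity, commutativity and idempotence, simplification precedes failure, and choices for the powerset are explored by backtracking.
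\end{abstract}

\end{frontmatter}

\section{Introduction}

Kleene~\cite{kleene} described the behaviour of finite automata by regular expressions, and Milner~\cite{milner} did the same for finite labelled transition systems, using a fixed-point operator. Brzozowski~\cite{brz} showed that an expression can itself serve as a state, whose successors are its derivatives. The iterated derivatives may form an infinite set, but this set becomes finite modulo associativity, commutativity and idempotence (ACI) of the sum.

Silva, Bonsangue and Rutten~\cite{sbr} extended these ideas to coalgebras of non-deterministic functors, which include streams, Mealy machines and labelled transition systems. Bonsangue et al.~\cite{source} then showed that bisimilarity of the resulting \emph{generalized regular expressions} is decidable, and that the coinductive prover \CIRC{} decides it (Theorems~3 and~4 of~\cite{source}). Their proof encodes the expressions in an algebraic specification and establishes a two-way correspondence between equational entailment and relation lifting, with a separate case for constant functors. It takes two further results from~\cite{sbr}: the ACI axioms are sound, and modulo these axioms every expression generates a finite coalgebra.

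In this paper we leave the derivatives as they are, and count the behaviours that they show up to a given depth. Consider the stream expression $\eps=\mu x.\,r\pair{x\oplus x}$, which is used in~\cite{source} to explain the need for ACI. Its derivatives
\[
\eps,\qquad \eps\oplus\eps,\qquad (\eps\oplus\eps)\oplus(\eps\oplus\eps),\qquad\ldots
\]
are all different. However, the map $o_k$ that returns the first $k$ outputs satisfies $o_k(\eps_1\oplus\eps_2)=o_k(\eps_1)\vee o_k(\eps_2)$, so it takes only one value on this list. In general, the derivatives of expressions of total size $n$ are sums of at most $n$ fixed terms, and $o_k$ takes at most $2^n$ values on them. Since this bound does not depend on $k$, Moore's refinement argument~\cite{moore} applies to the infinite coalgebra of derivatives.

Our contribution is a proof based on this count. It covers the same functors as~\cite{source}, with finite alphabets and semilattices, and all closed, guarded, well-typed expressions. Decidability, with an explicit depth bound, follows from two elementary lemmas (Theorem~\ref{thm:depth}). Soundness of the rules of \CIRC{} then becomes an induction on $k$ (Theorem~\ref{thm:sound}). Finally, the rules decide bisimilarity when they work modulo ACI, simplify before failing, and backtrack over choices for the powerset (Theorem~\ref{thm:circ}). This includes the correctness of negative answers, which is stated without an argument in~\cite{source}. We use only definitions from~\cite{source,sbr}.

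\medskip\noindent
\textit{Organization of the paper.} Section~\ref{sec:prelim} fixes the definitions. Section~\ref{sec:depth} proves decidability, and Section~\ref{sec:circ} treats the rules of \CIRC. Section~\ref{sec:disc} compares the proof with earlier work and credits the ideas it uses.

\section{Expressions for Non-deterministic Coalgebras}\label{sec:prelim}

The definitions in this section are those of~\cite{source,sbr}. A \emph{semilattice} is a join-semilattice with a least element. The kernel of a map $h$ is $\ker h=\{(x,y)\mid h(x)=h(y)\}$.

\paragraph{\bf Functors and bisimulations}
The \emph{non-deterministic functors} on sets are given by
\[
\F ::= \Id\mid \B\mid \F\times\F\mid \F\boxplus\F\mid \F^A\mid \Pw\F .
\]
Here $\B$ is a finite semilattice, $A$ is a finite set, and $\Pw$ is the finite powerset. The set $X\boxplus Y$ is the disjoint union of $X$ and $Y$, with injections $\kappa_1,\kappa_2$, extended by two elements $\bot,\top$. On maps the functors act componentwise, by direct image in the case of $\Pw$, and they fix $\bot$, $\top$ and the elements of $\B$. They preserve inclusions and finiteness. The \emph{ingredients} of a functor are its subterms in this grammar, including itself. We fix a non-deterministic functor $\G$.

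\begin{definition}[Bisimulation]
The \emph{lifting} of a relation $R$ with projections $\pi_1,\pi_2$ is
\[
\overline\F(R)=\{(\F(\pi_1)(\rho),\F(\pi_2)(\rho))\mid\rho\in\F(R)\}.
\]
A relation $R$ on a coalgebra $g\colon X\to\G(X)$ is a \emph{bisimulation} if $(x,y)\in R$ implies $(g(x),g(y))\in\overline\G(R)$. \emph{Bisimilarity} $\sim$ is the union of all bisimulations.
\end{definition}

Lifting is monotone in $R$, so $\sim$ is itself a bisimulation.

\paragraph{\bf Expressions}
\emph{Terms} are built from variables $x$, semilattice elements $b$ and letters $a$:
\[
t ::= x\mid\emp\mid b\mid t\oplus t\mid\mu x.t\mid l\pair t\mid r\pair t\mid l[t]\mid r[t]\mid a(t)\mid\{t\}.
\]
We call the last six constructors \emph{prefixes}. A term is \emph{guarded} if, within the body of each binder $\mu x$, every variable occurrence lies under a prefix. The \emph{size} of a term is the number of nodes of its syntax tree. The \emph{parts} of a closed term are its immediate subterms, except that the only part of $\mu x.t$ is its unfolding $t[\mu x.t/x]$.

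\begin{definition}[Expressions]
Types are the ingredients of $\G$, assigned by the following rules.
\begin{itemize}\itemsep0pt
\item $\emp$ has every type, $b\in\B$ has type $\B$, and variables have type $\G$.
\item A sum of two terms of type $\F$ has type $\F$.
\item If $t$ has type $\G$, then $\mu x.t$ has type $\G$, and $t$ also has type $\Id$.
\item If $t_1,t_2$ have types $\F_1,\F_2$, then $l\pair{t_1}$ and $r\pair{t_2}$ have type $\F_1\times\F_2$, and $l[t_1]$ and $r[t_2]$ have type $\F_1\boxplus\F_2$.
\item If $t$ has type $\F$, then $a(t)$ has type $\F^A$ for $a\in A$, and $\{t\}$ has type $\Pw\F$.
\end{itemize}
We write $\Exp_\F$ for the set of closed guarded terms of type $\F$. The \emph{expressions} are the elements of $\Exp=\Exp_\G$. If $\Id$ is an ingredient, then $\Exp_\Id=\Exp$.
\end{definition}

\paragraph{\bf The coalgebra of expressions}
An \emph{algebra} is a set with a constant $0$ and a binary operation $+$, subject to no laws. Homomorphisms preserve $0$ and $+$. Semilattices are algebras, and so is each $\Exp_\F$, with $\emp$ and $\oplus$.

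If $X$ is an algebra, then $\F(X)$ is an algebra, by induction on $\F$. For $\Id$ and $\B$ the operations are the given ones. For products and powers they are componentwise, and for $\Pw$ they are the empty set and union. For $\boxplus$, the element $0=\bot$ is neutral, $\top$ is absorbing, and
\[
\kappa_i(\sigma)+\kappa_i(\tau)=\kappa_i(\sigma+\tau),\qquad
\kappa_i(\sigma)+\kappa_j(\tau)=\top\quad(i\ne j).
\]
On $\F(\Exp)$ these are the operations $\mathsf{Empty}$ and $\mathsf{Plus}$ of~\cite{sbr}.

\begin{definition}[Derivatives]\label{def:delta}
For each ingredient $\F$ define $\delta_\F\colon\Exp_\F\to\F(\Exp)$ as follows. If $\F=\Id\ne\G$, then $\delta_\F(\eps)=\eps$. Otherwise, with the subscripts determined by the typing rules,
\begin{align*}
\delta(\emp)&=0, & \delta(\eps_1\oplus\eps_2)&=\delta(\eps_1)+\delta(\eps_2),\\
\delta(b)&=b, & \delta(\mu x.t)&=\delta(t[\mu x.t/x]),\\
\delta(l\pair\eps)&=\pair{\delta(\eps),0}, & \delta(r\pair\eps)&=\pair{0,\delta(\eps)},\\
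\delta(l[\eps])&=\kappa_1(\delta(\eps)), & \delta(r[\eps])&=\kappa_2(\delta(\eps)),\\
\delta(\{\eps\})&=\{\delta(\eps)\}, & \delta(a(\eps))(a')&=\delta(\eps)\text{ if }a'=a,\text{ and }0\text{ otherwise}.
\end{align*}
\end{definition}

Every recursive call is on a part. Let $N(\eps)$ count the occurrences of $\oplus$ and $\mu$ in $\eps$ that lie under no prefix. By guardedness, each call lowers the \emph{rank} $(\text{size of }\F,\,N(\eps))$ in the lexicographic order, so the recursion terminates.

From now on $\delta$ means $\delta_\G$, and $\sim$ is bisimilarity on $(\Exp,\delta)$. Each $\delta_\F$ is a homomorphism by definition.

\section{A Decision Procedure by Bounded Observation}\label{sec:depth}

Let $1$ be the one-element semilattice. The \emph{observation of depth $k$} is the map $o_k\colon\Exp\to\G^k(1)$, where $o_0$ is constant and
\[
o_{k+1}=\G(o_k)\circ\delta .
\]
It takes values in a finite set. It is computable, since $o_{k+1}(\eps)$ is obtained by applying $o_k$ to the finitely many expressions that occur in $\delta(\eps)$.

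\begin{theorem}\label{thm:depth}
Let $\G$ be a non-deterministic functor, and let $\eps_1,\eps_2\in\Exp$ have total size $n$. The following are equivalent:
\begin{itemize}\itemsep0pt
\item[(i)] $\eps_1\sim\eps_2$;
\item[(ii)] $o_k(\eps_1)=o_k(\eps_2)$ for all $k$;
\item[(iii)] $o_k(\eps_1)=o_k(\eps_2)$ for $k=2^n$.
\end{itemize}
In particular, bisimilarity of expressions is decidable.
\end{theorem}

The proof uses one lemma about functors and one about syntax.

\begin{lemma}\label{lem:functor}
Let $\F$ be a non-deterministic functor and $h\colon X\to Y$ a map.
\begin{itemize}\itemsep0pt
\item[a)] If $h$ is a homomorphism of algebras, so is $\F(h)$. If $Y$ is a semilattice, so is $\F(Y)$.
\item[b)] $\overline\F(\ker h)=\ker\F(h)$.
\end{itemize}
\end{lemma}

\begin{proof}
a) Use induction on $\F$. Only the case $\F_1\boxplus\F_2$ is not immediate. There $\F(h)$ keeps $\bot$, $\top$ and the tags $\kappa_i$, so it respects each clause defining $+$. If $\F_1(Y)$ and $\F_2(Y)$ are semilattices, then $+$ is the join of the order that places them side by side between $\bot$ and $\top$.

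b) The inclusion $\subseteq$ holds because $h\circ\pi_1=h\circ\pi_2$ on $\ker h$. Conversely, given $(\sigma,\tau)\in\ker\F(h)$, we find a witness $\rho\in\F(\ker h)$ with projections $\sigma,\tau$ by induction on $\F$. For $\Id$ take $\rho=(\sigma,\tau)$. For $\bot$, $\top$ and elements of $\B$ take $\rho=\sigma$. For pairs, functions and injections work componentwise. For $\Pw\F'$ let $\rho$ consist of one witness for each pair in $(\sigma\times\tau)\cap\ker\F'(h)$. Every element of $\sigma$ and of $\tau$ occurs in such a pair.\qed
\end{proof}

By part a) and induction on $k$, \emph{every $o_k$ is a homomorphism into a semilattice}.

\begin{lemma}\label{lem:gen}
Any finite set of expressions of total size $n$ lies in a subalgebra $V\subseteq\Exp$ that has at most $n$ generators and satisfies $\delta(V)\subseteq\G(V)$.
\end{lemma}

\begin{proof}
Working down from the roots of the given syntax trees, assign a closed term $c_p$ to each node $p$: take the subterm at $p$, and replace each of its free variables by $c_q$, where $q$ is the node above $p$ that binds it. If $p$ is a variable, then $c_p=c_q$ for its binder $q$. For every other node, the parts of $c_p$ are the terms assigned to the children of $p$. This includes a node $\mu x$, since passing to its child substitutes $c_p$ for $x$. So the set $K$ of all $c_p$ is closed under parts, contains the given expressions, and has at most $n$ elements.

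Let $V$ be generated by $K\cap\Exp$. Each $\F(V)$ is a subalgebra of $\F(\Exp)$, by Lemma~\ref{lem:functor}a) for the inclusion of $V$. Induction on the rank gives $\delta_\F(\eps)\in\F(V)$ for all $\eps\in K\cap\Exp_\F$. Indeed, the case $\F=\Id\ne\G$ returns a generator, and every other clause builds its result from constants and from recursive calls on members of $K$. Thus the homomorphism $\delta$ maps the generators of $V$, and hence all of $V$, into $\G(V)$.\qed
\end{proof}

\begin{proof}[Theorem~\ref{thm:depth}]
By Lemma~\ref{lem:functor}b), a bisimulation contained in $\ker o_k$ is contained in $\ker o_{k+1}$. So (i) implies (ii), which implies (iii).

Assume (iii). Take $V\ni\eps_1,\eps_2$ from Lemma~\ref{lem:gen}, and let $R_k$ be the kernel of the restriction of $o_k$ to $V$. For $u,v\in V$, Lemma~\ref{lem:functor}b) gives
\begin{equation}\label{eq:step}
(u,v)\in R_{k+1}\iff(\delta(u),\delta(v))\in\overline\G(R_k).
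\end{equation}
Since $R_0=V\times V$ and lifting is monotone, $R_0\supseteq R_1\supseteq\cdots$. The classes of $R_k$ correspond to the elements of $o_k(V)$. This is a semilattice with at most $n$ generators, so there are at most $2^n$ classes. Each strict inclusion increases the number of classes, so $R_m=R_{m+1}$ for some $m<2^n$. By~\eqref{eq:step}, $R_m$ is a bisimulation, and $(\eps_1,\eps_2)\in R_{2^n}\subseteq R_m$.\qed
\end{proof}

\section{The Decision Procedure of \CIRC}\label{sec:circ}

We now turn to the particular procedure of~\cite[Section~5]{source}. We first describe its goals, its entailment relation and its rules. As in that paper, applications of $\delta$ are always evaluated.

\paragraph{\bf Goals}
An \emph{equation of type $\F$} is a pair $\sigma\doteq\tau$ of elements of $\F(\Exp)$, labelled by $\F$. Equations between expressions have type $\Id$. A map $h$ with domain $\Exp$ \emph{satisfies} the equation if $\F(h)(\sigma)=\F(h)(\tau)$, and satisfies a set of equations if it satisfies each member. The equational interpolants of~\cite{source} replace an equation of type other than $\Id$ by a set of equations of smaller type, which we call a \emph{splitting}:
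\[
\begin{array}{l@{\qquad}l}
\text{equation}&\text{splitting}\\\hline
c\doteq c,\ \ c\in\B\text{ or }c\in\{\bot,\top\}&\emptyset\\
\pair{\sigma_1,\sigma_2}\doteq\pair{\tau_1,\tau_2}&\{\sigma_1\doteq\tau_1,\ \sigma_2\doteq\tau_2\}\\
\kappa_i(\sigma)\doteq\kappa_i(\tau)&\{\sigma\doteq\tau\}\\
f\doteq g\ \text{ of type }\F^A&\{f(a)\doteq g(a)\mid a\in A\}\\
U\doteq W\ \text{ of type }\Pw\F&\{u\doteq\varphi(u)\mid u\in U\}\cup\{\psi(w)\doteq w\mid w\in W\}
\end{array}
\]
The last line gives one splitting for each pair of maps $\varphi\colon U\to W$ and $\psi\colon W\to U$. Such a pair selects one disjunct from each disjunction of the powerset interpolant. There are no other splittings. For $e$ of type $\F\ne\Id$, the definition of $\F(h)$ says that
\begin{equation}\label{eq:split}
h\text{ satisfies }e\iff h\text{ satisfies some splitting of }e .
\end{equation}

\paragraph{\bf Axioms}
Let $\approx$ be the least congruence on terms that makes $\oplus$ associative, commutative and idempotent. It applies under prefixes and binders, and it is preserved by substitution of closed terms. The tool of~\cite{source} also uses the unit law $t\oplus\emp\approx t$. Our proofs hold with or without this law.

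The \emph{summands} of a term are the leaves of its outermost tree of $\oplus$'s, omitting $\emp$ if the unit law is used. Two summands \emph{match} if they are the same constant or variable, or if they apply the same prefix or binder to $\approx$-related terms. Then
\begin{equation}\label{eq:match}
t\approx t'\iff\text{each summand of either term matches one of the other}.
\end{equation}
Indeed, the relation on the right is contained in $\approx$, and it is a congruence that contains the axioms.

\paragraph{\bf Entailment}
Let $H$ be a finite set of equations of type $\Id$, called \emph{hypotheses}. Write $H\vdash e$ if $e$ follows from $H$ and the equations between $\approx$-related expressions by symmetry, transitivity, and the inference of an equation from one of its splittings. This is the relation $\vdash_{\mathit{NDF}}$ of~\cite{source}, on equations labelled by their types. The hypotheses are frozen, that is, they are never used inside an expression. By~\eqref{eq:split} and induction on derivations,
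\begin{equation}\label{eq:entail}
\text{if $h$ respects $\approx$ and satisfies $H$, and $H\vdash e$, then $h$ satisfies $e$.}
\end{equation}
Here \emph{$h$ respects $\approx$} means that $\eps\approx\eps'$ implies $h(\eps)=h(\eps')$.

\paragraph{\bf Reduction rules}
A configuration $(H,\Gamma)$ consists of hypotheses $H$ and a finite set $\Gamma$ of equations, called \emph{goals}. In the rules below, $e\in\Gamma$.
\begin{itemize}\itemsep1pt
\item[] \rl{Done}: if $\Gamma$ is empty, stop with success.
\item[] \rl{Reduce}: if $H\vdash e$, delete $e$.
\item[] \rl{Derive}: if $e$ is $\eps\doteq\eps'$ of type $\Id$ and $H\nvdash e$, move $e$ to $H$ and add the goal $\delta(e)$, namely $\delta(\eps)\doteq\delta(\eps')$ of type $\G$.
\item[] \rl{Simplify}: replace $e$ by one of its splittings.
\item[] \rl{Fail}: if $e$ has type other than $\Id$, has no splitting, and $H\nvdash e$, stop with failure.
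\end{itemize}
Some rule applies to every goal. Fix any computable way of selecting a goal and an applicable rule. The \emph{search tree} of a finite set $\Gamma_0$ of equations between expressions has root $(\emptyset,\Gamma_0)$ and follows this selection, with one child for each splitting at a \rl{Simplify} step.

\begin{remark}
This description makes explicit two conventions that the rules in~\cite{source} leave open. A goal that can be simplified does not fail, and the alternatives of a disjunction are explored by backtracking, each with its own hypotheses. A single failed branch cannot count as a negative answer, since it may have paired the elements of two sets wrongly. Also, our type labels do the work of the interpolant that keeps equations between semilattice elements from being derived. For $\G=\B$, that interpolant compares two expressions $b,b'$ at once. Since $\delta(b)=b$, this only saves a \rl{Derive} step.
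\end{remark}

\begin{theorem}[Soundness]\label{thm:sound}
Let $\G$ be a non-deterministic functor and $\Gamma_0$ a finite set of equations between expressions. If some run from $(\emptyset,\Gamma_0)$ ends with \rl{Done}, then the two sides of each equation in $\Gamma_0$ are bisimilar.
\end{theorem}

Since \CIRC{} applies the axioms under prefixes and binders, we first check that doing so changes no observation.

\begin{lemma}\label{lem:aci}
If a homomorphism $h$ from $\Exp$ to a semilattice respects $\approx$, then so does $\G(h)\circ\delta$. Hence every $o_k$ respects $\approx$.
\end{lemma}

\begin{proof}
Put $d_\F=\F(h)\circ\delta_\F$, which is a homomorphism into a semilattice. We show $d_\F(\eps)=d_\F(\eps')$ for $\eps\approx\eps'$ in $\Exp_\F$, by induction on the rank of $(\F,\eps)$. If $\F=\Id\ne\G$, this is the assumption on $h$. Otherwise, the value of $d_\F$ on a term is the join of its values on the summands. By~\eqref{eq:match}, it suffices to compare two matching summands of $\eps$ and $\eps'$. These are the same constant, or they have the same prefix or binder and $\approx$-related parts. In the second case the same clause of Definition~\ref{def:delta} applies to both, and the induction hypothesis applies to the parts.\qed
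\end{proof}

\begin{proof}[Theorem~\ref{thm:sound}]
Let $H$ be the final set of hypotheses. A map $h$ that respects $\approx$ and satisfies $H$ satisfies every goal of the run. To see this, go backwards from the empty set of goals. A goal removed by \rl{Reduce} is satisfied by~\eqref{eq:entail}, one removed by \rl{Derive} lies in $H$, and one removed by \rl{Simplify} is satisfied by~\eqref{eq:split}.

The goals of the run include $\delta(e)$ for each $e\in H$. So, by Lemma~\ref{lem:aci}, if $o_k$ satisfies $H$ then it satisfies all these $\delta(e)$, which means that $o_{k+1}$ satisfies $H$. The constant map $o_0$ satisfies $H$. Hence every $o_k$ satisfies $H$, and therefore $\Gamma_0$. Apply Theorem~\ref{thm:depth}.\qed
\end{proof}

\begin{remark}
We also recover the certificate of~\cite{source}: the equivalence generated by $H$ and $\approx$, with the unit law included, is a bisimulation. Let $q$ be its quotient map. The first paragraph of the proof shows that $\G(q)\circ\delta$ satisfies $H$. This map also respects $\approx$, by Lemma~\ref{lem:aci}, because $q$ factors through the semilattice $\Exp/{\approx}$. So $\ker q\subseteq\ker(\G(q)\circ\delta)$, and Lemma~\ref{lem:functor}b) applies.
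\end{remark}

\begin{theorem}\label{thm:circ}
Let $\G$ be a non-deterministic functor and $\Gamma_0$ a finite set of equations between expressions. The search tree of $\Gamma_0$, for the rules above modulo ACI with or without the unit law, is finite and computable. Some branch ends with \rl{Done} if and only if the two sides of each equation in $\Gamma_0$ are bisimilar. In particular, the search started on a single goal decides that goal.
\end{theorem}

\begin{proof}
\emph{Finiteness.} Apply Lemma~\ref{lem:gen} to the expressions in $\Gamma_0$, of total size $n$. Every goal of type $\F$ in the tree has both sides in $\F(V)$. The elements of $V$ are sums of $\emp$ and at most $n$ generators, so they fall into at most $2^{n+1}$ classes of $\approx$. A goal that repeats a hypothesis up to $\approx$ is entailed, so a branch has at most $4^{n+1}$ \rl{Derive} steps. The rules \rl{Reduce} and \rl{Simplify} replace a goal by finitely many goals of smaller type, which cannot go on forever. Every branch is therefore finite, and so is the tree, as it is finitely branching.

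\emph{Computability.} We need to decide $H\vdash e$. The relation $\approx$ is decided recursively by~\eqref{eq:match}. For $e$ of type $\Id$, entailment is connectivity in the finite graph on the sides of $e$ and of the hypotheses, with edges given by $H$ and $\approx$. Let $q$ be the quotient of $\Exp$ by the entailed equations of type $\Id$. By~\eqref{eq:entail} in one direction, and by~\eqref{eq:split} and induction on the type in the other, $H\vdash e$ holds exactly when $q$ satisfies $e$. So~\eqref{eq:split} decides the remaining types recursively.

\emph{Correctness.} One direction is Theorem~\ref{thm:sound}. For the other, let $h$ be the quotient map of $\sim$, which is an equivalence by Theorem~\ref{thm:depth}, and suppose that $h$ satisfies $\Gamma_0$. We follow a branch on which $h$ satisfies all goals. A \rl{Reduce} step only deletes a goal. A \rl{Derive} step preserves the property by Lemma~\ref{lem:functor}b), since $\ker h$ is a bisimulation. At a \rl{Simplify} step we take the splitting supplied by~\eqref{eq:split}. By~\eqref{eq:split} again, \rl{Fail} never applies. The branch is finite, so it ends with \rl{Done}.\qed
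\end{proof}

\section{Discussion}\label{sec:disc}

The decidability theorem and the procedure of Section~\ref{sec:circ} are due to Bonsangue et al.~\cite{source}, and are also presented in Caltais's thesis~\cite{caltais}. Our proof of decidability consists of Section~\ref{sec:depth} alone. It never forms a quotient of the syntax, so there is no normal form to define, no transition structure to transfer and no axiom to prove sound. The semilattice laws are used only in the sets $\G^k(1)$, where they hold as equalities. The axioms enter in Section~\ref{sec:circ} because \CIRC{} uses them. Even there, soundness needs only the easy implication~\eqref{eq:entail}, in place of the correspondence in Theorem~2 and Corollary~1 of~\cite{source}, and constant functors need no separate proof.

The tools we use have earlier sources. The set $K$ in Lemma~\ref{lem:gen} is the Fischer--Ladner closure~\cite{fl}, in Kozen's form for fixed points~\cite{kozen}. The fact that derivatives are sums of its members underlies the finiteness proof in~\cite{sbr}, and is akin to Antimirov's partial derivatives~\cite{antimirov}. The functors of~\cite{sbr} were designed to preserve semilattices, and Lemma~\ref{lem:functor}b) is a standard property of relation lifting. The maps $o_k$ form the usual cone over the final chain; see Staton~\cite{staton} for its relation to bisimilarity, and Wi{\ss}mann et al.~\cite{wdms} for coalgebraic partition refinement. Bounding Moore's refinement by algebraic structure is familiar from weighted automata, where one counts dimensions~\cite{weighted}. Kleene theorems for related expression languages appear in~\cite{dmsw,myers,schmid}. What we add is the application of the refinement argument to the unnormalized expressions, with the number of generators as the bound.

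The induction in Theorem~\ref{thm:sound} follows the idea of Ro\c{s}u and Lucanu~\cite{rl}, who justify circular coinduction by the depth of experiments. It is noted in~\cite{source} that their theorem does not apply directly, because bisimilarity is not defined by experiments. Theorem~\ref{thm:depth} lets the observations $o_k$ take that role.

Like the proofs in~\cite{source}, ours concern the reduction rules and do not verify their implementation in Maude. The test at depth $2^n$ is not meant to be efficient, and we have not studied the exact complexity of the problem. The count relies on idempotence, so expressions for quantitative systems would need a different bound on the length of the refinement.

\end{document}
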